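# A weighted majority proof of the AROW mistake bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the mistake bound of Crammer, Kulesza and Dredze for the online learning algorithm AROW. The proof assigns a mass to every linear classifier and follows the total. By symmetry, a mistake cannot increase the total mass, and any other update multiplies it by at most $\sqrt e$. One Gaussian integral then yields the bound. The two main calculations of earlier proofs, a recurrence for the squared norm of the weights and a telescoping log-determinant estimate, are no longer needed. The binary and multi-class bounds follow with their original constants and with no assumptions on the data.

**Keywords** Online learning · Mistake bounds · Adaptive regularization · Weighted majority

## 1 Introduction

The classical mistake bounds of online learning have proofs that are easy to remember. For the Perceptron, the weight vector grows slowly in norm but quickly in the direction of a good classifier. For Weighted Majority (Littlestone and Warmuth 1994), a mistake means that at least half of the total weight lay on wrong predictions and is penalized.

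Second-order classifiers have required more calculation, because the norm changes with every update. A prominent example is AROW (Crammer et al. 2009, 2013). Its analysis, like that of the second-order Perceptron (Cesa-Bianchi et al. 2005), computes the exact change of a quadratic form on each round and then bounds a sum of leftover terms by a log-determinant. Later analyses place AROW in a general framework (Orabona and Crammer 2010; Orabona et al. 2015), but both steps reappear when that framework is specialized.

In this paper we avoid both steps by analyzing AROW in the manner of Weighted Majority. The weight vector of AROW is the center of a symmetric distribution over classifiers. When the center errs, the mass gained by any classifier is offset by the mass lost by its mirror image. The log-determinant enters only as the normalizing constant of a Gaussian.

Section 2 recalls the algorithm, and Sect. 3 defines the masses. Section 4 states and proves the binary and multi-class bounds. We compare the proof with earlier ones in Sect. 5, credit its ingredients in Sect. 6, and conclude in Sect. 7.

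## 2 Online learning of linear classifiers with AROW

Let $(\boldsymbol x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ be any finite sequence of examples, and fix $r>0$. AROW with the squared hinge loss starts from $\boldsymbol\mu_0=\mathbf 0$ and $\Sigma_0=I$, and predicts on round $t$ with the sign of $\boldsymbol\mu_{t-1}\cdot\boldsymbol x_t$. Write

$$\boldsymbol z_t=y_t\boldsymbol x_t,\qquad m_t=\boldsymbol\mu_{t-1}\cdot\boldsymbol z_t$$

for the signed example and its margin. If $m_t\ge1$, the parameters stay as they are. Otherwise (Crammer et al. 2013, Eqs. (12) and (14)),

$$\boldsymbol\mu_t=\boldsymbol\mu_{t-1}+\frac{1-m_t}{r+\boldsymbol z_t^\top\Sigma_{t-1}\boldsymbol z_t}\,\Sigma_{t-1}\boldsymbol z_t,\qquad \Sigma_t^{-1}=\Sigma_{t-1}^{-1}+\frac1r\boldsymbol z_t\boldsymbol z_t^\top. \tag{1}$$

The updates split into the mistakes $\mathcal M=\{t:m_t\le0\}$ and the rest, $\mathcal U=\{t:0<m_t<1\}$. Put $M=|\mathcal M|$, $U=|\mathcal U|$ and $\mathbf X_{\mathcal A}=\sum_{t\in\mathcal M\cup\mathcal U}\boldsymbol z_t\boldsymbol z_t^\top$, noting that $\boldsymbol z_t\boldsymbol z_t^\top=\boldsymbol x_t\boldsymbol x_t^\top$. Rounds without an update enter neither the parameters nor the bound. We delete them and number the others $1,\dots,T$, so that $T=M+U$.

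## 3 AROW as a weighted majority

Let $A_t=r\Sigma_t^{-1}=rI+\sum_{i\le t}\boldsymbol z_i\boldsymbol z_i^\top$, and write $\|\boldsymbol w\|_A^2=\boldsymbol w^\top A\boldsymbol w$. Since $A_t\Sigma_{t-1}\boldsymbol z_t=(r+\boldsymbol z_t^\top\Sigma_{t-1}\boldsymbol z_t)\boldsymbol z_t$, multiplying the mean update by $A_t$ gives

$$A_t\boldsymbol\mu_t=(A_{t-1}\boldsymbol\mu_{t-1}+m_t\boldsymbol z_t)+(1-m_t)\boldsymbol z_t,\qquad\text{and hence}\qquad A_t\boldsymbol\mu_t=\sum_{i\le t}\boldsymbol z_i. \tag{2}$$

Give each classifier $\boldsymbol w\in\mathbb R^d$ the initial mass $p_0(\boldsymbol w)=e^{-r\|\boldsymbol w\|^2/2}$. On round $t$, multiply its mass by a factor that depends on its margin:

$$p_t(\boldsymbol w)=p_{t-1}(\boldsymbol w)\,h(\boldsymbol w\cdot\boldsymbol z_t),\qquad h(s)=e^{s-s^2/2}.$$

Adding the exponents and using Eq. (2), we find

$$p_t(\boldsymbol w)=\exp\Bigl(\boldsymbol w^\top A_t\boldsymbol\mu_t-\tfrac12\|\boldsymbol w\|_{A_t}^2\Bigr)=\exp\Bigl(\tfrac12\|\boldsymbol\mu_t\|_{A_t}^2-\tfrac12\|\boldsymbol w-\boldsymbol\mu_t\|_{A_t}^2\Bigr).$$

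Thus $p_t$ is a multiple of a Gaussian density centered at $\boldsymbol\mu_t$, and its total mass is

$$W_t=\int_{\mathbb R^d}p_t(\boldsymbol w)\,d\boldsymbol w=\sqrt{\frac{(2\pi)^d}{\det A_t}}\;\exp\Bigl(\tfrac12\|\boldsymbol\mu_t\|_{A_t}^2\Bigr). \tag{3}$$

## 4 Analysis

**Theorem 1** (Crammer et al. 2013, Theorem 1) *Let $\boldsymbol u\in\mathbb R^d$ be arbitrary, and let $g_t=\max(0,1-y_t\boldsymbol u\cdot\boldsymbol x_t)$. Then*

$$M\le\sum_{t\in\mathcal M\cup\mathcal U}g_t+\sqrt{r\|\boldsymbol u\|^2+\boldsymbol u^\top\mathbf X_{\mathcal A}\boldsymbol u}\;\sqrt{\log\det\Bigl(I+\frac1r\mathbf X_{\mathcal A}\Bigr)+U}\;-\;U. \tag{4}$$

*Remark 1* The proof never uses the threshold $m_t<1$. The bound holds for any rule that applies Eq. (1) on the mistakes and on an arbitrary set $\mathcal U$ of other rounds.

*Remark 2* A round with $m_t=1$ causes no update, so we have left it out of $\mathcal U$. The bound also holds if such rounds are counted. With $s=\boldsymbol u\cdot\boldsymbol z_t$, each adds $s^2$ to the first radicand and at least $1$ to the second. By Cauchy–Schwarz the product of the roots grows by at least $s$, so the right side of Eq. (4) grows by at least $g_t+s-1\ge0$.

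The theorem follows from one lemma.

**Lemma 1** *If $t\in\mathcal U$ then $W_t\le\sqrt e\,W_{t-1}$. If $t\in\mathcal M$ then $W_t\le W_{t-1}$.*

*Proof* The first claim holds because $s-s^2/2\le1/2$. For the second, recall that $\cosh s\le e^{s^2/2}$, as one sees by comparing power series. Hence, for all real $s$,

$$h(s)\le\frac{e^s}{\cosh s}=1+\tanh s. \tag{5}$$

Draw $\boldsymbol w$ from the density $p_{t-1}/W_{t-1}$. Then $\boldsymbol w\cdot\boldsymbol z_t=m_t+\xi$, where $\xi=(\boldsymbol w-\boldsymbol\mu_{t-1})\cdot\boldsymbol z_t$ is symmetric about zero. Since $m_t\le0$ and $\tanh$ is increasing and odd,

$$\frac{W_t}{W_{t-1}}=\mathrm E\,h(m_t+\xi)\le1+\mathrm E\tanh(m_t+\xi)\le1+\mathrm E\tanh\xi=1.\qquad\square$$

*Proof of Theorem 1* Lemma 1 gives $W_T\le e^{U/2}W_0$. By Eq. (3), with $A_0=rI$ and $\boldsymbol\mu_0=\mathbf 0$, this says that

$$\|\boldsymbol\mu_T\|_{A_T}^2\le\log\det(A_T/r)+U. \tag{6}$$

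Now use $1-g_t\le\boldsymbol u\cdot\boldsymbol z_t$, Eq. (2) and the Cauchy–Schwarz inequality:

$$M+U-\sum_{t=1}^Tg_t\le\sum_{t=1}^T\boldsymbol u\cdot\boldsymbol z_t=\boldsymbol u^\top A_T\boldsymbol\mu_T\le\|\boldsymbol u\|_{A_T}\sqrt{\log\det(A_T/r)+U}.$$

As $A_T=rI+\mathbf X_{\mathcal A}$, this is Eq. (4). $\square$

### 4.1 Multi-class problems

Given a feature map $f(\boldsymbol x,y)\in\mathbb R^d$, the top-1 version of AROW picks a label $\tilde y_t\ne y_t$ of highest score $\boldsymbol\mu_{t-1}\cdot f(\boldsymbol x_t,\tilde y_t)$. It then updates as in Sect. 2, with

$$\boldsymbol z_t=f(\boldsymbol x_t,y_t)-f(\boldsymbol x_t,\tilde y_t).$$

Define $m_t$, $\mathcal M$, $\mathcal U$ and $\mathbf X_{\mathcal A}$ from these vectors. Every wrong prediction has $m_t\le0$ and is counted in $M$.

**Theorem 2** (Crammer et al. 2013, Theorem 2, with the loss of their Eq. (53)) *For every $\boldsymbol u\in\mathbb R^d$, top-1 AROW satisfies Eq. (4) with*

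$$g_t=\max\Bigl(0,\;1+\max_{y\ne y_t}\boldsymbol u\cdot\bigl(f(\boldsymbol x_t,y)-f(\boldsymbol x_t,y_t)\bigr)\Bigr).$$

*Proof* The proof of Theorem 1 allows arbitrary vectors $\boldsymbol z_t$, and asks of $g_t$ only that $g_t\ge1-\boldsymbol u\cdot\boldsymbol z_t$. This follows by taking $y=\tilde y_t$ in the inner maximum. $\square$

## 5 Discussion

Our proof shares its first and last steps with the original. Equation (2) is the first identity of Lemma 2 of Crammer et al. (2013), derived here in one line, and the closing use of Cauchy–Schwarz is the usual Perceptron argument. The substance of the theorem is Eq. (6). Table 1 lists what each analysis needs for this step.

**Table 1** Ingredients of the proofs

| Ingredient | Crammer et al. (2013) | Orabona et al. (2015) | This paper |
|---|---|---|---|
| Per-round change of a quadratic form | Yes | Yes | No |
| Rank-one update of an inverse matrix | Yes | Yes | No |
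| Bound on $\sum_t\boldsymbol z_t^\top A_t^{-1}\boldsymbol z_t$ by a log-determinant | Yes | Yes | No |
| Regret lemma based on Fenchel conjugates | No | Yes | No |
| Gaussian integral and $\cosh s\le e^{s^2/2}$ | No | No | Yes |

The earlier proofs carry the variance $\boldsymbol z_t^\top\Sigma_{t-1}\boldsymbol z_t$ through every round and then need a separate lemma to add up its contributions. Lemma 1 never computes a variance, since it uses nothing about $\xi$ except symmetry. Nor are the omitted calculations hidden in Eq. (3). That formula concerns one fixed positive definite matrix, and follows from $\int e^{-s^2/2}ds=\sqrt{2\pi}$ by an affine change of variables.

## 6 Related work

Theorems 1 and 2 are due to Crammer et al. (2009, 2013), whose analysis builds on that of Cesa-Bianchi et al. (2005). The closest alternative proofs are those of Orabona and Crammer (2010) and Orabona et al. (2015, Sect. 6.2), which use time-varying regularizers. Their framework covers many other algorithms and slightly sharpens the term $U$ under the square root. Our aim is only a simpler proof of the original bounds.

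Bounding mistakes by following a total weight is the method of Littlestone and Warmuth (1994). It is well known that exponential weights with a Gaussian prior and quadratic losses produce second-order algorithms (Vovk 2001; Kakade and Ng 2005; van der Hoeven et al. 2018). Zhdanov and Kalnishkan (2013) use this view to derive an exact identity for the loss of online ridge regression, which is implicit in Azoury and Warmuth (2001). On its update rounds AROW is ridge regression, so that identity applies to it. However, the identity contains the per-round variances, and a determinant formula is again needed to remove them.

The factor $e^{s-s^2/2}$ comes from the theory of self-normalized sums. It is a classical fact there that this factor has mean at most one for symmetric $s$; see de la Peña (1999), and de la Peña et al. (2004, Lemma 1.4) for the history. Lemma 1 uses the same fact with a nonpositive center of symmetry. Integrating such factors against a Gaussian, as in Eq. (3), is the method of mixtures (de la Peña et al. 2004; Abbasi-Yadkori et al. 2011). In that setting the one-step inequality averages over random data for a fixed $\boldsymbol w$. Here it averages over $\boldsymbol w$ for arbitrary fixed data.

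Koolen and van Erven (2015) control a similar mixture on arbitrary data in prediction with expert advice, using $e^{s-s^2}\le1+s$ for $s\ge-1/2$. Equation (5) plays the same role on the whole real line. We claim none of these tools as new. Our contribution is the observation that a classification mistake supplies the one-step inequality by symmetry alone, which to our knowledge has not been used to analyze AROW.

## 7 Summary

AROW predicts with the center of a Gaussian mass on linear classifiers. The total mass does not grow on a mistake, and grows by a factor of at most $\sqrt e$ on any other update. Writing this total in closed form and applying Cauchy–Schwarz proves the binary and multi-class mistake bounds in full.
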